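# UNDERDETERMINED MIXTURES THAT ARE IDENTIFIABLE FOR ALL SOURCE KURTOSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many sources can be mixed into $J$ sensors if the fourth-order cumulant is to determine almost every mixing matrix, whatever the nonzero kurtoses of the sources. Earlier guarantees of this kind are quadratic in $J$. We prove that the answer is $J^3/24+O(J^2)$ for real mixtures and $J^3/8+O(J^2)$ for complex mixtures. We also prove that it lies $\Theta(J^2)$ below the threshold for generic kurtoses. The results are asymptotic in $J$. They concern uniqueness and do not provide an efficient algorithm.

## 1. INTRODUCTION

Consider the model of Independent Component Analysis

$$Y=\mathbf MX+N, \tag{1}$$

with $J$ sensors, $R$ independent sources and independent Gaussian noise. The data are real or complex. If the sources have kurtoses $\kappa_r\neq0$, the fourth-order cumulant of the observations is

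$$c_{ijkl}=\sum_{r=1}^R\kappa_r\,m_{ir}m_{jr}^*m_{kr}^*m_{lr}. \tag{2}$$

We call $\mathbf M$ *uniformly identifiable* if, for **every** choice of nonzero $\kappa_1,\dots,\kappa_R$, Eq. (2) is the only decomposition of the cumulant into at most $R$ terms of this form, up to their order. This property depends only on the directions of the columns. Let $R_{\rm all}(J)$ be the largest $R$ for which almost every $\mathbf M$ has it.

The condition in Theorem 3 of De Lathauwer, De Moor, Vandewalle and Cardoso [9], which builds on [5], is a condition for uniform identifiability. Its stated range is $R(R-1)\le J^2(J-1)^2/2$ in the complex case, and a table covers the real case for $J\le8$. See [8, 11] for later analyses of the method. If no algorithm is required, the square unfolding of (2) gives $R\le J(J-1)/2$ in the real case and $R\le(J-1)^2$ in the complex case, because its column space then generically contains no further rank-1 matrices (cf. [10]). These are the largest bounds for general $J$ that we know of.

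| | $\nu$ | $n_J$ | $D_J$ | $\alpha$ |
|---|---|---|---|---|
| real | 1 | $J$ | $\binom{J+3}{4}$ | 24 |
| complex | 2 | $2J-1$ | $\binom{J+1}{2}^2$ | 8 |

**Table 1.** Each source has $n_J=\nu(J-1)+1$ parameters and the cumulant has $D_J$. Their ratio is $D_J/n_J=J^3/\alpha+O(J^2)$.

More is known when the kurtoses are generic as well. Uniqueness then holds for $R<D_J/n_J$ in the real case with $J\ge6$ [6], and for $R\le D_J/n_J-n_J-1$ in the complex case [4, 12]. For each mixing matrix, these theorems leave an unspecified set of exceptional kurtoses. As stated, they do not cover, for instance, unit-norm columns with equal kurtoses.

The closest work is by Angelini and Chiantini, who showed that exceptional kurtoses do occur, for example over $\mathbb C$ for 12 generic directions in 5 variables [3]. They also found the uniform threshold for forms in three variables. In even degree it stays below the size of the square unfolding [2].

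Quartics in many variables behave differently. We prove that there is an absolute constant $c$ such that, for $J>c$,

$$\left\lfloor\frac{(J-c)^3}{\alpha}\right\rfloor\;\le\;R_{\rm all}(J)\;\le\;\frac{D_J}{n_J+15/16}+O(J). \tag{3}$$

It follows that $R_{\rm all}(J)=D_J/n_J-\Theta(J^2)$.

Section 2 collects the tools. Section 3 proves the lower bound in (3), which is the main result (Theorem 5). Section 4 proves the upper bound (Theorem 7).

## 2. TOOLS

We treat the two cases together and allow complex entries in both. For $m$ sensors, let $V_x$ and $V_y$ be copies of $\mathbb C^m$. A *point* is a pair $w=(x,y)$ of nonzero vectors $x\in V_x$, $y\in V_y$.

- In the complex case the copies are separate, and $S$ denotes the symmetric algebra of $V_x\oplus V_y$.
- In the real case $V_y=V_x$ and $y=x$, and $S$ denotes the symmetric algebra of $V_x$.

Using the product of $S$, put

$$\phi(w)=x^2y^2,\qquad \psi(w)=x^2y,\qquad T_w=xy^2V_x+x^2yV_y .$$

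The $\phi(w)$ span a space $E$ of dimension $D_m$, on which $GL_m(\mathbb C)^\nu$ acts irreducibly. The tangent space $T_w$ has dimension $n_m$. A column $M_r$ of $\mathbf M$ gives the point $w_r=(M_r,M_r^*)$, and (2) becomes $\sum_r\kappa_r\phi(w_r)$.

The *direction* of a point is its class in $(\mathbb P^{m-1})^\nu$. It has $n_m-1$ affine coordinates. A set of points is *free over* a field $F\subset\mathbb C$ if all these coordinates are algebraically independent over $F$, and *free* if this holds for $F=\mathbb Q$. Freeness over $F$ is preserved by surjective linear maps of $V_x,V_y$ that are defined over $F$. The columns of almost every $\mathbf M$ are free, since there are only countably many rational polynomials.

The first tool is the stationarity argument of Nenashev [14] and Blomenhofer and Casarotti [4]. We include its proof in the form we need.

**Theorem 1.** Let $L\subset E$ have dimension $\ell\ge1$, and let $g_1,\dots,g_k\in GL_m(\mathbb C)^\nu$ be Zariski-generic. The sum $g_1L+\dots+g_kL$ is direct if $k\le D_m/\ell-\ell$. It equals $E$ if $k\ge D_m/\ell+\ell$.

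*Proof:* Write $L_i=g_iL$ for generic translates, and let $c_k$ be the dimension of $L_0\cap(L_1+\dots+L_k)$. The sequence $c_k$ is nondecreasing.

Suppose that $0<c_k=c_{k+1}$. Then the intersection is unchanged when a generic translate is added to the sum, and hence when one summand is exchanged for a new generic translate. After $k$ exchanges we find a fixed $v\ne0$ that lies in the sum of $k$ generic translates. The same then holds for each $gv$. Finitely many of these vectors span $E$, so $c_k=\ell$.

Thus $c_k$, once positive, increases strictly until it reaches $\ell$. At that stage the sum contains every translate and equals $E$. If $k_0$ is the largest number of generic translates with a direct sum, then $k_0+\ell$ translates span $E$. Hence $k_0\ell\le D_m\le(k_0+\ell)\ell$, which gives both claims. ■

For $m\ge8$, Table 1 gives $D_m/n_m-n_m\ge m^3/\alpha$. Directness of a sum of tangent spaces is an open condition defined over $\mathbb Q$. Taking $L=T_w$ therefore gives:

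**(T)** For $m\ge8$, the tangent spaces at a free set of at most $m^3/\alpha$ points have a direct sum. In particular, the elements $x^2y$ at these points are linearly independent, and so are the elements $xy^2$.

We also use derivations $\partial$ of the field $\mathbb C$, applied to vectors entry by entry. A derivation is *over $F$* if it vanishes on the subfield $F$. Two standard facts will be needed.

**(D1)** For a vector $z$, the vectors $\partial z$ with $\partial$ over $F$ form a complex vector space of dimension $\operatorname{trdeg}(F(z)/F)$.

**(D2)** A derivation over $F$ maps every linear subspace defined over $F$ into itself.

The last tool is the version of Kneser's theorem due to Mirandola and Zémor [13, Theorem 3.3 and Lemma 2.7]. Let $\mathcal N\subset\mathbb C^Z$, with $Z$ finite, be a subspace on which no coordinate vanishes identically. Let $\mathcal N^2$ be the span of the coordinatewise products of pairs of its vectors. Then $Z$ can be partitioned into

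$$h\ge2\dim\mathcal N-\dim\mathcal N^2 \tag{4}$$

nonempty blocks such that $\mathcal N^2$ is the direct sum of its restrictions to the blocks. This has the following consequence.

**Theorem 2.** Let $Z$ be the disjoint union of sets $A,B$ of size at most $\rho$, and let $0\le s<\rho/19$. Let $\mathcal N,\Gamma\subset\mathbb C^Z$ be subspaces whose restrictions to $B$ have dimension at least $\rho-s$. Assume that

$$\sum_{w\in Z}\gamma_w\xi_w\eta_w=0\qquad(\gamma\in\Gamma,\ \xi,\eta\in\mathcal N). \tag{5}$$

Then there are at least $\rho-19s$ disjoint pairs $\{a,a'\}\subset Z$ with $a\in A$, and numbers $\mu_a$, such that $\xi_{a'}=\mu_a\xi_a$ for all $\xi\in\mathcal N$.

*Proof:* Delete the coordinates that vanish identically on $\mathcal N$ or on $\Gamma$. Each space vanishes on at most $s$ coordinates of $B$, so both keep dimension at least $\rho-2s$. Eq. (5) still holds, so $\dim\mathcal N^2\le\rho+2s$. By (4) there are $h\ge\rho-6s$ blocks.

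On each block, $\mathcal N^2$ and $\Gamma$ are nonzero and orthogonal. Hence no block has size one, and at least $3h-2\rho\ge\rho-18s$ blocks have size two. On such a block $\mathcal N^2$ has dimension one, and therefore so has $\mathcal N$. Each such block inside $B$ imposes an independent linear relation on $\mathcal N|_B$, so at most $s$ of them lie inside $B$. ■

## 3. LOWER BOUND

A *relation of size $\rho\ge1$* is a set $Z$ of points with distinct directions, partitioned as $A\cup B$, such that

$$\sum_{w\in Z}\phi(w)=0,\qquad A\text{ is free},\qquad |B|\le|A|=\rho. \tag{6}$$

Nothing is assumed about the directions in $B$, or about the scaling of any point. A second decomposition of (2) produces a relation, so our task is to exclude relations. Throughout this section,

$$m_0=\big\lceil(\alpha\rho)^{1/3}\big\rceil+2,\qquad s=\rho/500 .$$

Call a relation *paired* if it contains at least $\rho-19s$ disjoint pairs $\{a,a'\}$ with $a\in A$ such that, for suitable numbers $\mu_a$, the space

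$$W=\operatorname{span}\{\psi(a)+\mu_a\psi(a')\}$$

has dimension at most $20s$. We first show that a bounded number of spare sensors forces a pairing. We then show that pairings are impossible.

**Theorem 3.** Let $\rho$ be sufficiently large. If a relation of size $\rho$ exists for $J\ge m_0+1024$ sensors, then a paired relation of size $\rho$ exists for some number $m\ge m_0$ of sensors.

*Proof:* *Step 1: coordinates.* By a *cubic* we mean a form of bidegree $(2,1)$ in the coordinate functions $\mathsf X_i,\mathsf Y_i$. In the real case $\mathsf Y_i=\mathsf X_i$, and it is an ordinary cubic form.

For $m=J,J-1,\dots,m_0+1$ in turn, transform the first $m$ coordinates by an element of $GL_m(\mathbb Q)^\nu$, chosen so that:

- the truncations to $m-1$ sensors are points with distinct directions;
- some cubic in the first $m$ coordinates vanishes on $Z$ and contains the monomial $\mathsf X_m^2\mathsf Y_m$.

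A nonzero cubic vanishing on $Z$ exists because the cubics form a space of dimension at least $4m^3/\alpha>2\rho$. Both requirements hold outside a proper algebraic set of transformations, so a rational choice exists. Later transformations preserve them.

A final transformation of the first $m_0$ coordinates makes all first coordinates $x_{1w},y_{1w}$ nonzero. In the complex case we replace $(x,y)$ by $(x/x_1,x_1y)$, which leaves $\phi$ unchanged. A point truncated to $m$ sensors is now described by $n_m$ numbers.

*Step 2: two consecutive sensors carry almost full information.* Let $\mathbf x_i=(x_{iw})_w$ and $\mathbf y_i=(y_{iw})_w$ be the *rows* of the relation. They are vectors in $\mathbb C^Z$. Let $K_m$ be the field generated by the rows with $i\le m$. For $m\ge m_0$ put

$$G_m=\Big\{\xi\in\mathbb C^Z:\ \sum_w\xi_wx_{iw}x_{jw}y_{kw}=0\ \text{ for all } i,j,k\le m\Big\}.$$

Define $G_m'$ in the same way with $x$ and $y$ exchanged. Both spaces are defined over $K_m$. By (6), $G_m$ contains every row $\mathbf y_l$ and $G'_m$ contains every row $\mathbf x_l$. By (T), restriction to $B$ is injective on both spaces, so their dimensions are at most $\rho$.

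We claim that

$$\rho(n_m-1)\le\operatorname{trdeg}K_m\le\rho\, n_m\qquad(m_0\le m\le J). \tag{7}$$

The left inequality holds because $A$ is free. For the right one, truncate to $m$ sensors and let $\partial$ kill all coordinates of the points of $B$. Then $\sum_{a\in A}\partial\phi(a)=0$ and $\partial\phi(a)\in T_a$. By (T), every $\partial\phi(a)$ is zero. With our normalization this gives $\partial a=0$. By (D1), $K_m$ is algebraic over the field generated by the truncated points of $B$, which proves (7).

List the rows in the order $\mathbf x_1,\mathbf y_1,\mathbf x_2,\mathbf y_2,\dots$, each row being listed once in the real case. The *deficit* of a row is $\rho$ minus its transcendence degree over the preceding rows.

Beyond sensor $m_0$ all deficits are nonnegative, because $\mathbf x_{m+1}\in G_m'$ and $\mathbf y_{m+1}\in G_m$. By (7), the deficits of sensors $m_0+1,\dots,m_0+1024$ sum to at most $\rho$. We can therefore fix $m$ with $m_0\le m\le m_0+1022$ such that the rows of sensors $m+1$ and $m+2$ have total deficit

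$$\delta\le\rho/512 .$$

Let $\delta_1$ and $\delta_2$ be the deficits of $\mathbf y_{m+1}$ and $\mathbf y_{m+2}$.

*Step 3: a bilinear form with a large kernel.* Take a cubic $f$ in the first $m+1$ coordinates as in Step 1. Its partial derivative $q$ with respect to $\mathsf Y_{m+1}$ is a quadratic form in $\mathsf X_1,\dots,\mathsf X_{m+1}$ that contains $\mathsf X_{m+1}^2$. Put $\gamma_w=q(x_w)$, and define

$$\beta(\xi,\eta)=\sum_w\gamma_w\xi_w\eta_w\qquad(\xi,\eta\in G_m).$$

Let $\partial$ range over the derivations that kill all rows preceding $\mathbf y_{m+1}$. By (D1) and (D2), the vectors $\partial\mathbf y_{m+1}$ form a subspace $\Theta\subset G_m$ of dimension $\rho-\delta_1$. Differentiating $f(w)=0$ gives

$$\gamma_w\,\partial y_{m+1,w}+f^\partial(w)=0,$$

where the cubic $f^\partial$ is obtained by differentiating the coefficients of $f$. Every vector of $G_{m+1}$ is orthogonal to $(f^\partial(w))_w$. Hence $\beta(\Theta,G_{m+1})=0$.

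We have $\dim G_{m+1}\ge\rho-\delta_2$, because $\mathbf y_{m+2}\in G_{m+1}$. So $G_{m+1}$ has codimension at most $\delta_2$ in $G_m$. The kernel $\mathcal N$ of $\beta$ therefore meets $\Theta$ in codimension at most $\delta_2$, and

$$\dim\mathcal N|_B=\dim\mathcal N\ge\rho-\delta_1-\delta_2\ge\rho-s.$$

*Step 4: differentiating the form.* Now let $\partial$ range over all derivations over $K_m$, and let $\Gamma$ be the space of the vectors $\partial\gamma$. For $\xi,\eta\in\mathcal N$, differentiation of $\beta(\xi,\eta)=0$ gives

$$\sum_w(\partial\gamma_w)\xi_w\eta_w+\beta(\partial\xi,\eta)+\beta(\xi,\partial\eta)=0 .$$

By (D2), $\partial\xi$ and $\partial\eta$ lie in $G_m$, so the last two terms vanish. Thus (5) holds. (This use of tangent spaces to low-rank matrices also appears in work on slice rank [1, 7].)

The row $\mathbf x_{m+1}$ has transcendence degree at least $\rho-\delta$ over $K_m$. So has its restriction to $B$, because its derivatives lie in $G'_m$, where restriction to $B$ is injective. Each $x_{m+1,w}$ is algebraic over the field generated by $K_m$, $\gamma_w$ and the $\binom{m+2}2$ coefficients of $q$. By (D1),

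$$\dim\Gamma|_B\ge\rho-\delta-\binom{m+2}2\ge\rho-s .$$

The last inequality holds for large $\rho$, since $m=O(\rho^{1/3})$.

*Step 5: the pairing.* Theorem 2 gives $p\ge\rho-19s$ pairs. Truncate all points to $m$ sensors. Every $\xi\in\mathcal N\subset G_m$ satisfies

$$\sum_{\text{pairs}}\xi_a\big(\psi(a)+\mu_a\psi(a')\big)+\sum_{w\text{ unpaired}}\xi_w\psi(w)=0 .$$

These are at least $\rho-s$ independent relations among at most $2\rho-p$ vectors. Hence $\dim W\le2\rho-p-(\rho-s)\le20s$. ■

**Theorem 4.** Let $\rho$ be sufficiently large. No paired relation of size $\rho$ exists for $m\ge m_0$ sensors.

*Proof:* Suppose that one exists. Write $n=n_m$ and $\Sigma=\sum_{w\in Z}T_w$. We bound $\dim\Sigma$ from both sides.

*Step 1: the upper bound.* Fix $a\in A$. Since $A$ is free, there are derivations that move the direction of $a$ arbitrarily and fix the other directions in $A$. Applying them to (6) gives

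$$T_a\subset\operatorname{span}\phi(A)+\sum_{b\in B}T_b .$$

This holds for every $a\in A$, so

$$\dim\Sigma\le\rho n+\rho. \tag{8}$$

*Step 2: a pair that moves almost freely while $W$ stays fixed.* Choose at most $20s$ pairs whose elements $\psi(a)+\mu_a\psi(a')$ span $W$. Let $F$ be the field generated by their coordinates and their numbers $\mu_a$. Then $W$ is defined over $F$, and $\operatorname{trdeg}F\le20s(4m+1)$.

Let $p$ be the total number of pairs. The directions of their $p$ first members have joint transcendence degree at least $p(n-1)-\operatorname{trdeg}F$ over $F$. Hence one of them has transcendence degree at least $n-1-\varepsilon$ over $F$, where

$$\varepsilon=\frac{20s(4m+1)}{\rho-19s}=\frac{20(4m+1)}{481}\le\frac m6$$

for $m\ge120$. Denote this point by $a=(x,y)$ and its partner by $a'=(x',y')$.

Let $F_1$ be the field generated by the directions of $a$ and $a'$. Choose two-dimensional subspaces $P_x\ni x,x'$ and $P_y\ni y,y'$ defined over $F_1$. Define a vector $e$ and an ideal $\mathfrak b\subset S$ as follows.

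1. Real case: $e=x$ and $\mathfrak b=(x')$.
2. Complex case, $x$ not parallel to $x'$: $e=x$ and $\mathfrak b=(x',P_y)$.
3. Complex case, $x$ parallel to $x'$: $e=y$ and $\mathfrak b=(P_x,y')$.

In each case $x',y'\in\mathfrak b$. Also $e\notin\mathfrak b$, since the two directions differ. The ideal $\mathfrak a=\mathfrak b+(e)$ is generated by $P_x$ and $P_y$. A bar will denote images in the polynomial ring $S/\mathfrak b$.

*Step 3: $\bar\Sigma$ contains many multiples of $e$.* Let $\partial_1,\partial_2$ be derivations over $F$. By (D2),

$$\partial_1\partial_2\big(\psi(a)+\mu_a\psi(a')\big)\in W .$$

Every term of $\partial_1\partial_2(\mu_a\psi(a'))$ keeps an undifferentiated factor $x'$ or $y'$, and so lies in $\mathfrak b$. Expanding $\partial_1\partial_2(x^2y)$ shows that $\bar W$ contains an element $e\sigma$. In the three cases, $\sigma$ is congruent modulo $\mathfrak a$ to

$$6\,\partial_1x\,\partial_2x,\qquad 2(\partial_1x\,\partial_2y+\partial_2x\,\partial_1y),\qquad 2\,\partial_1x\,\partial_2x,$$

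respectively.

In the complex case, (D1) shows that the pairs $(\partial x,\partial y)$, with $\partial$ over $F$, fill a subspace of codimension at most $m/6$ in $V_x/P_x\oplus V_y/P_y$. This subspace contains $U_x\oplus U_y$, where $U_x$ and $U_y$ are its intersections with the two summands. Both have dimension at least

$$t=5m/6-2 .$$

In the real case the vectors $\partial x$ fill a subspace $U_x\subset V_x/P_x$ of dimension at least $t$.

Modulo $\mathfrak a$, the products $\sigma v$ with $v\in V_y$ therefore span a space that contains, respectively,

$$\operatorname{Sym}^3U_x,\qquad U_x\otimes \operatorname{Sym}^2U_y,\qquad \operatorname{Sym}^2U_x\otimes U_y .$$

The first has dimension at least $t^3/6$, and the other two have dimension at least $t^3/2$. Since $WV_y\subset\Sigma$, in all cases

$$\dim\big(\bar\Sigma\cap(e)\big)\ge4t^3/\alpha. \tag{9}$$

*Step 4: the tangent spaces at most of $A$ supply few such multiples.* Let $A_1$ be a maximal subset of $A$ that is free over $F_1$. Every other direction in $A$ has transcendence degree at most $n-2$ over $F_1$ and the directions in $A_1$. Since $A$ is free, it follows that

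$$|A\setminus A_1|\le\operatorname{trdeg}F_1\le2n .$$

Put $\Pi=\sum_{w\in A_1}T_w\subset\Sigma$. By (T), $\dim\Pi\ge(\rho-2n)n$.

Modulo $\mathfrak a$, the set $A_1$ becomes a free set for $m-2$ sensors, and $\rho\le(m-2)^3/\alpha$. By (T), the image of $\Pi$ in $S/\mathfrak a$ has dimension $|A_1|(n-2\nu)$. Modulo $\mathfrak b$, each of these $T_w$ has dimension $n-2\nu+1$. Consequently

$$\dim\big(\bar\Pi\cap(e)\big)\le|A_1|\le\rho. \tag{10}$$

Combining (8), (9) and (10),

$$\rho+2n^2\ \ge\ \dim\Sigma/\Pi\ \ge\ \dim\bar\Sigma/\bar\Pi\ \ge\ 4t^3/\alpha-\rho .$$

With $\rho\le m^3/\alpha$ and $n\le2m$, this gives

$$4(5m/6-2)^3\le2m^3+8\alpha m^2 .$$

This is false for large $m$, because $4(5/6)^3>2$. ■

We can now prove the main result.

**Theorem 5.** There is an absolute constant $c$ with the following property, in both the real and the complex case. If $J>c$ and

$$R\le(J-c)^3/\alpha,$$

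then every $J\times R$ mixing matrix with free columns is uniformly identifiable. In particular, almost every mixing matrix is. For sufficiently large $J$ one may take $c=1026$.

*Proof:* Let $\rho_0$ be such that Theorems 3 and 4 hold for all $\rho\ge\rho_0$. It suffices to treat $J\ge\rho_0$ and $R\le(J-1026)^3/\alpha$, since $c=\max(\rho_0,1026)$ then proves the first claim.

Suppose that, for some nonzero kurtoses, (2) has a different decomposition with at most $R$ terms. Subtract the two decompositions, combine terms with equal directions, and discard zero terms, as in [2]. Let $A$ consist of the surviving columns of $\mathbf M$, and let $B$ consist of the surviving new directions.

Each cancelled column uses up at least one term of the second decomposition. Hence $|B|\le|A|$. Moreover $A$ is nonempty, as otherwise the two decompositions would coincide. Absorbing the coefficients into the points by taking complex roots, we obtain a relation of some size $\rho\le R$.

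If $\rho\ge\rho_0$, then $J\ge m_0+1024$, and Theorems 3 and 4 give a contradiction.

If $\rho<\rho_0\le J$, the vectors $x_a$ are linearly independent, and so are the vectors $y_a$. Write (6) as

$$\sum_{w\in Z}(x_w\otimes y_w)(x_w\otimes y_w)^T=0 .$$

The sum over $A$ has rank $\rho$. Hence $|B|=\rho$, and each $x_b\otimes y_b$ lies in the span of the $x_a\otimes y_a$. A combination with two or more nonzero coefficients has matrix rank at least two. So $b$ has the direction of a point of $A$, which is again a contradiction. ■

**Remark 1.** The hypothesis involves only the column directions. The column norms and kurtoses may thus be arbitrary nonzero functions of those directions. In particular, Theorem 5 covers almost every matrix with unit-norm columns when all kurtoses are equal.

## 4. UPPER BOUND

We now show that a loss of order $J^2$ with respect to $D_J/n_J$ is unavoidable. As in [2, 3], a complete intersection supplies a tensor with two decompositions. We take the vertices of a cube and then combine many copies by means of Theorem 1.

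Let $H$ be the set of the 32 vectors in $\{\pm1\}^6$ with first entry 1. Split it into $H_+$ and $H_-$ according to the product of the entries. For $J\ge6$, pad these vectors with zeros and regard each $h\in H$ as the point $(h,h)$.

**Theorem 6.** We have $\sum_{h\in H_+}\phi(h)=\sum_{h\in H_-}\phi(h)$. Moreover, the space

$$L=\operatorname{span}\phi(H_-)+\sum_{h\in H_+}T_h$$

has dimension $16n_J+15$.

*Proof:* First let $J=6$. The linear functionals on $E$ are the forms $Q$ of bidegree $(2,2)$, or the quartics in the real case, acting by $\phi(w)\mapsto Q(w)$. Write $c_u$ for the coefficient of $Q$ at the exponent vector $u\in\mathbb Z^{6\nu}$. The exponent vectors span a space $\Lambda$ of dimension $n_6$.

Let $I(u)\subset\{1,\dots,6\}$ be the set of indices whose total exponent in $u$ is odd. It has size 0, 2 or 4. On the group $H$, the corresponding monomial is the character $\chi_I(h)=\prod_{i\in I}h_i$ with $I=I(u)$.

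The 32 even subsets give distinct characters of $H$, and $\chi_{I^c}=\pm\chi_I$ on $H_\pm$. For $|I|\le4$,

$$\sum_{H_+}\chi_I-\sum_{H_-}\chi_I=\sum_H\chi_{I^c}=0,$$

which proves the first claim.

The 16 characters with $|I|\in\{0,2\}$ are linearly independent on each of $H_+$ and $H_-$. The form $Q$ annihilates $L$ exactly when its gradient vanishes on $H_+$ and its value vanishes on $H_-$. Multiply each partial derivative by its variable. The conditions become, for each of these 16 sets $I$,

$$\sum_{I(u)\in\{I,I^c\}}c_u\,u=0,\qquad\sum_{I(u)=I}c_u-\sum_{I(u)=I^c}c_u=0. \tag{11}$$

Different sets $I$ involve different coefficients.

For $I=\{i,j\}$, the exponents of $\mathsf X_i\mathsf X_j\mathsf Y_k^2$ and $\mathsf X_k^2\mathsf Y_i\mathsf Y_j$, $1\le k\le6$, span $\Lambda$. For $I=\emptyset$ the same holds with $i=j=1$. So the first equation in (11) has rank $n_6$.

The second equation depends on the first exactly when some linear function on $\Lambda$ equals $1$ for $I(u)=I$ and $-1$ for $I(u)=I^c$. By the spanning property, such a function must be one quarter of the total degree, which equals $1$ on every exponent. It therefore exists for $I=\emptyset$, where no monomial has $I(u)=I^c$, and does not exist for the 15 pairs $I$. Hence $\dim L=16n_6+15$, and the sum of the $T_h$ over $H_+$ is direct.

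By this directness, the 16 elements $x^2y$ at $H_+$ are independent, and so are the 16 elements $xy^2$. Each further sensor therefore adds $16\nu$ dimensions to $L$. ■

**Theorem 7.** Let $J\ge6$, $\ell=16n_J+15$ and

$$R\ge16\lceil D_J/\ell+\ell\rceil .$$

Then there is a nonempty open set of $J\times R$ mixing matrices that are not uniformly identifiable. For each of them, some choice of positive kurtoses gives a cumulant that has a second decomposition with $R$ positive terms.

*Proof:* Put $k=\lceil D_J/\ell+\ell\rceil$. By Theorems 1 and 6, $g_1L+\dots+g_kL=E$ for generic $g_i$. We may take the $g_i$ real in the real case, and of the form $(g,g^*)$ in the complex case, since these elements are Zariski dense in the group.

Let $\mathbf M_0$ have the columns $g_ih$ with $h\in H_-$, and let $\tilde{\mathbf M}_0$ have the columns $g_ih$ with $h\in H_+$. Append the same $R-16k$ generic columns to both. By genericity, the first column of $\mathbf M_0$ is not parallel to any column of $\tilde{\mathbf M}_0$.

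Let $w_r$ and $\tilde w_r$ be the points given by the columns of variable matrices $\mathbf M$ and $\tilde{\mathbf M}$. Consider the equation

$$\sum_r\kappa_r\phi(w_r)-\sum_r\phi(\tilde w_r)=0. \tag{12}$$

Its left side takes values in the real space of symmetric, respectively Hermitian, tensors, whose complexification is $E$. By Theorem 6, (12) holds at $\mathbf M=\mathbf M_0$, $\tilde{\mathbf M}=\tilde{\mathbf M}_0$, $\kappa_r=1$.

At this solution, the complexified image of the differential with respect to $(\kappa,\tilde{\mathbf M})$ contains every $g_iL$. The differential is therefore surjective. By the implicit function theorem, every $\mathbf M$ near $\mathbf M_0$ admits a solution of (12) with all $\kappa_r$ near 1 and $\tilde{\mathbf M}$ near $\tilde{\mathbf M}_0$. The first column of $\mathbf M$ is still parallel to no column of $\tilde{\mathbf M}$, so the two decompositions differ. ■

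This proves the upper bound in (3). The gap $D_J/n_J-R_{\rm all}(J)$ is at least $(5/128-o(1))J^2$ in the real case and $(15/256-o(1))J^2$ in the complex case. By Theorem 5 it is $O(J^2)$.

**Remark 2.** Counting the unknowns in (12) suggests that $R_{\rm all}(J)=D_J/(n_J+1)+o(J^2)$. We have not proved this. The constants in Section 3 are far from optimal, and Theorem 5 gives no information for small arrays.

## 5. CONCLUSION

The fourth-order cumulant identifies almost every mixing matrix, for all nonzero kurtoses at once, up to $J^3/24+O(J^2)$ real sources or $J^3/8+O(J^2)$ complex sources. This replaces the quadratic uniqueness bounds of [9] and its successors by an asymptotically optimal cubic one. Allowing all kurtoses instead of generic ones costs $\Theta(J^2)$ sources, which a bounded number of additional sensors makes up. The coefficient of this $J^2$ term remains open, as does efficient computation of the mixing matrix in the cubic range.
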